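\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand\pair[1]{\langle#1\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Law of large numbers and Brownian limits]{Law of large numbers and Brownian limits for finitely many contraction semigroups}
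\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider compositions $e^{A_1t/n}\ldots e^{A_nt/n}$, where the i.i.d. generators $A_i$ take finitely many values, each generating a contraction semigroup on a separable Banach space. Nothing is assumed about their domains. We study subsequential limits in distribution, in the strong operator topology and locally uniformly in time. For $1<p\le2\le q<\infty$ we prove that these limits are non-random on every $p$-uniformly smooth and $q$-uniformly convex space if and only if $p=2$ or $q=2$. Thus such convergence implies the law of large numbers on $\ell_r$, $L_r$ and the Schatten classes, $1<r<\infty$. But after an arbitrarily small change of the norm of $\ell_2$, three semigroups can produce a Brownian phase. On suitable spaces of continuous functions, two groups of isometries can produce, along subsequences, every Brownian motion of homeomorphisms.
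\end{abstract}

\maketitle

\section{Introduction}

A system whose generator is redrawn at random after each short time step evolves by a composition $e^{A_1t/n}\ldots e^{A_nt/n}$ of i.i.d. random semigroups. Such compositions model random quantizations and random quantum channels \cite{OSS19,GOSS}. The law of large numbers (LLN) says that their randomness disappears as $n\to\infty$.

The LLN was studied mostly in Hilbert spaces \cite{S16,OSS19}. Dzhenzher and Sakbaev \cite{DS24} asked what remains of it in Banach spaces. They treated bounded generators on $\ell_p$, $p\le2$, and later uniformly smooth spaces \cite{DS25,DS26}. For Bochner integrable bounded generators, Komagorov \cite{Kom} proved the strong LLN on every Banach space. The random Trotter formula of Kurtz \cite{Kurtz} allows unbounded generators on any Banach space, provided that the mean generator on their common domain determines a semigroup. So the geometry of the space plays no role when the generators can be averaged.

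In general they cannot be averaged, since the domains of two generators may meet only at zero. Then the compositions need not converge, and the natural question is the following. \emph{If they do converge in distribution, must the limit be non-random?} Heavy tails give a negative answer already for scalars (Example~\ref{ex:cauchy}). To exclude this effect, we let the generator take only finitely many values. For sums of vectors this assumption makes the LLN obvious.

We show that for contraction semigroups the answer depends on the norm. Among spaces with moduli of smoothness and convexity of power type, the answer is positive if one of the two powers equals $2$ (Theorem~\ref{t:lln}). This covers $\ell_r$, $L_r$ and the Schatten classes for $1<r<\infty$. For every other pair of powers there is a counterexample, with convergence along a subsequence (Theorem~\ref{t:sharp}). In it a Wiener process appears with the step $t/n$ of the LLN, instead of the step $\sqrt{t/n}$ of the central limit theorem. Without geometric assumptions, any Brownian motion of isometries appears along a subsequence after the space is enlarged (Theorem~\ref{t:all}).

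Several ideas are borrowed. Lemma~\ref{l:merge} uses Young's removal of points \cite{Young}, and its gain from orthogonality is that of stochastic sewing \cite{Le}. Tsirelson \cite{Ts} used compactness of strong orbits to control the noise of unitary Brownian motions. The norms in \S\ref{s:sharp} come from a corrugation in the spirit of Nash \cite{Nash}. The coding in \S\ref{s:all} is modelled on Rolli's quasi-morphisms \cite{Rolli}, and Theorem~\ref{t:all} is an analogue of Doeblin's universal laws \cite{Doeblin}.

In \S\ref{s:def} we give the definitions, two auxiliary lemmas and the three theorems. The theorems are proved in \S\ref{s:lln}, \S\ref{s:sharp} and \S\ref{s:all}. In \S\ref{s:exam} we give examples, including a Brownian limit that needs no subsequence.

\section{Definitions and main results}\label{s:def}

Let $X$ be a separable Banach space over $\R$ or $\Cx$. We write $\pair{y,x}:=y(x)$ for $y\in X^*$ and $x\in X$, and $\var\xi:=\E\abs{\xi-\E\xi}^2$ for scalar $\xi$. The constant $C$ may change from line to line. The contractions of $X$ form a Polish space in the strong operator topology (SOT), and their composition is jointly continuous.

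A \emph{finite random generator} $A$ takes finitely many values, each with positive probability, and each value generates a strongly continuous semigroup of contractions of $X$. For i.i.d. copies $A_1,A_2,\ldots$ of $A$ and $h>0$ denote
\[
U_i:=e^{A_ih},\qquad W_k(h):=U_1\ldots U_k,\qquad F:=\E e^{Ah},
\]
with $W_0(h):=I$. A family $(V_t)_{t\ge0}$ of random contractions is a \emph{partial limit} along $h_j\to0$ if
\[
W_{k_j}(h_j)\to V_t\ \text{ in distribution in SOT whenever }\ k_jh_j\to t\ge0.
\]
We usually omit the index $j$.

\begin{lemma}[on the mean]\label{l:mean}
Let $(V_t)$ be a partial limit along $h=h_j$.
\begin{enumerate}
\item[(a)] $V_{s+t}$ is distributed as $V_sV_t'$, where $V'_t$ is an independent copy of $V_t$. For any $x\in X$ and $T>0$ the vectors $W_k(h_j)x$ with $kh_j\le T$ form a tight family.
\item[(b)] $S(t):=\E V_t$ is a strongly continuous contraction semigroup, and $F^k\to S(t)$ in SOT when $kh\to t$.
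\item[(c)] Let $G$ be the generator of $S$. The contractions $R_h:=h\sum_{k\ge0}(1+h)^{-k-1}F^k$ satisfy $(F-I)R_h=h(R_h-I)$ and converge in SOT to $(I-G)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from the continuity of composition. Any sequence of laws from the family in (a) has a convergent subsequence, so Prokhorov's theorem applies. Taking expectations gives the convergence in (b) and the semigroup law. This convergence holds for all sequences $kh\to t$, so a diagonal argument shows that $S(t)x$ is continuous. Finally, $R_hx\to\int_0^\infty e^{-t}S(t)x\,dt$ by dominated convergence.
\end{proof}

Let $1<p\le2\le q<\infty$ and $p':=p/(p-1)$. The space $X$ is \emph{$p$-smooth} if its modulus of smoothness is at most $Ct^p$. It is \emph{$q$-convex} if its modulus of convexity is at least $t^q/C$. We use the following standard facts, see \cite{BCL}. Either property implies reflexivity. The dual of a $p$-smooth space is $p'$-convex. In a $q$-convex space there is $c>0$ such that
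\begin{equation}\label{eq:conv}
\norm{\frac{x+z}2}^q+c\norm{x-z}^q\le\frac{\norm x^q+\norm z^q}2\qquad(x,z\in X).
\end{equation}
For $1<r<\infty$ the spaces $\ell_r$, $L_r[0,1]$ and the Schatten class $S_r$ are $\min(r,2)$-smooth and $\max(r,2)$-convex.

The next lemma is known, cf.~\cite{Ball}.

\begin{lemma}[on deviations]\label{l:dev}
If $X$ is $q$-convex and $V$ is a random contraction, then
\[
\E\norm{Vx-\E Vx}^q\le C\bigl(\norm x^q-\norm{\E Vx}^q\bigr),
\]
where $C$ depends only on $X$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:conv} to $Vx$ and $\E Vx$ and take expectations. By Jensen's inequality, the expectation of the first term is at least $\norm{\E Vx}^q$.
\end{proof}

\begin{theorem}[proved in \S\ref{s:lln}]\label{t:lln}
Let $A$ be a finite random generator on $X$. Suppose that
\begin{enumerate}
\item[(a)] $X$ is $2$-smooth; or
\item[(b)] $X$ is $2$-convex and $p$-smooth for some $p>1$.
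\end{enumerate}
Then every partial limit is non-random: $V_t=S(t)$ almost surely. Hence along the corresponding sequence, for any $x\in X$ and $T>0$,
\[
\max_{kh_j\le T}\E\norm{W_k(h_j)x-S(kh_j)x}\to0.
\]
In particular, this holds on $\ell_r$, $L_r[0,1]$ and $S_r$ for $1<r<\infty$.
\end{theorem}

Below $B_t$ is a standard real Wiener process.

\begin{theorem}[proved in \S\ref{s:sharp}]\label{t:sharp}
For any $\varepsilon>0$ there is a norm on the complex space $\ell_2$ with the following properties.
\begin{enumerate}
\item[(a)] $e^{-\varepsilon}\norm x_2\le\norm x\le e^{\varepsilon}\norm x_2$, and the norm is $p$-smooth and $q$-convex for all $1<p<2<q<\infty$.
\item[(b)] There are three strongly continuous semigroups, contractive in this norm, such that choosing between them with equal probabilities gives the partial limit
\[
V_t=e^{iB_t}S_0(t)
\]
along some sequence $h_j=1/n_j$. Here $S_0$ is a non-random strongly continuous contraction semigroup, and $S_0(t)x_0=e^{-t}x_0$ for some $x_0\ne0$.
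\end{enumerate}
\end{theorem}

So partial limits are non-random on all $p$-smooth and $q$-convex spaces if and only if $p=2$ or $q=2$. We also see that on the Hilbert space $\ell_2$, contractivity cannot be weakened to the assumption that all compositions have norm at most $e^{2\varepsilon}$.

For a compact metric space $K$, let $\Gamma$ be the Polish group of its homeomorphisms, with the uniform topology and the identity $e$. We let $\Gamma$ act on the right. Then $(T_gf)(x):=f(xg)$ defines an SOT-continuous homomorphism from $\Gamma$ to the isometries of $C(K)$. A \emph{flow} is a continuous homomorphism $\R\to\Gamma$. Flows form a Polish space under locally uniform convergence. A \emph{Brownian motion} in $\Gamma$ is a process $\Phi_t$ with continuous paths and $\Phi_0=e$, whose increments $\Phi_s^{-1}\Phi_t$ are stationary and independent. Denote the circle by $\T$.

\begin{theorem}[proved in \S\ref{s:all}]\label{t:all}
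Let $K=K_0\times\T^\N$, where $K_0$ is a compact metric space. For a dense $G_\delta$ set of pairs $(a,b)$ of flows on $K$ the following holds. Choose between the groups $T_{a(t)}$ and $T_{b(t)}$ on $C(K)$ by a fair coin. Then $(T_{\Phi_t})$ is a partial limit for every Brownian motion $\Phi$ in $\Gamma$.
\end{theorem}

If $K_0$ is the unit ball of $X^*$ with the weak$^*$ topology, then $X\subset C(K)$. So every Brownian motion of surjective linear isometries of $X$ is the restriction of a partial limit of one fixed pair of groups.

The space $\ell_1$ and the trace class, which motivated \cite{DS24}, are not covered by these results. We leave the following open.

\begin{question}
Does the conclusion of Theorem~\ref{t:lln} hold for Markov semigroups on $\ell_1$, and for quantum dynamical semigroups on the trace class?
\end{question}

\section{Proof of Theorem~\ref{t:lln}}\label{s:lln}

The first lemma is the only place where we use that $A$ has finitely many values. It uses the domain of each value separately.

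\begin{lemma}[on one step]\label{l:step}
Let $X$ be $2$-convex, let $M>0$, and let $\mathcal K\subset X^*$ be compact. Then as $h\to0$
\[
\norm{(e^{Ah}-F)z}=O(\sqrt h)\qquad\text{and}\qquad
\sup_{y\in\mathcal K}\abs{\pair{y,(e^{Ah}-F)z}}=o(\sqrt h),
\]
uniformly over the values of $A$ and over all $z$ with $\norm z\le M$ and $\norm{(F-I)z}\le Mh$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:dev} we have $\E\norm{(e^{Ah}-F)z}^2\le CM^2h$. Each value of $A$ has positive probability, so the first estimate follows. Fix a value of $A$. For $y$ in the domain of $A^*$,
\[
\abs{\pair{y,(e^{Ah}-F)z}}\le Mh\bigl(\norm{A^*y}+\norm y\bigr).
\]
This domain is dense because $X$ is reflexive. Approximate $\mathcal K$ by a finite subset of it, and bound the error by the first estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lln}(a)]
Fix $x\in X$ and $y\in X^*$, and let $kh\to t$. We have
\begin{equation}\label{eq:tele}
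W_k(h)-F^k=\sum_{i=1}^kF^{i-1}(U_i-F)U_{i+1}\ldots U_k.
\end{equation}
The $i$-th term has mean zero given $U_{i+1},\ldots,U_k$. So for $z_i:=(F^*)^{i-1}R_h^*y$,
\[
\var\pair{y,R_hW_k(h)x}=\sum_{i=1}^k\E\abs{\pair{(U_i^*-F^*)z_i,\,U_{i+1}\ldots U_kx}}^2.
\]
The space $X^*$ is $2$-convex, and the adjoint semigroups are strongly continuous. Also $\norm{z_i}\le\norm y$ and $\norm{(F^*-I)z_i}\le2h\norm y$. Thus Lemma~\ref{l:step} applies in $X^*$.

By Lemma~\ref{l:mean}(a), for any $\varepsilon>0$ there is a compact set that contains each vector $U_{i+1}\ldots U_kx$ with probability at least $1-\varepsilon$. Hence the sum is at most $k(o(h)+C\varepsilon h)$, with $C$ independent of $\varepsilon$. In the limit we obtain $\var\pair{y,(I-G)^{-1}V_tx}=0$. The resolvent is injective and $X$ is separable, so $V_t$ is non-random.
\end{proof}

Case (b) does not follow by duality, because the adjoint compositions need not be tight. We first show that the variance comes mainly from single steps.

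\begin{lemma}[on merging]\label{l:merge}
Let $X$ be $2$-convex and $p$-smooth. For $x\in X$ and $y\in X^*$ put $x_i:=F^{k-i}x$ and $y_i:=(F^*)^iy$. Then, with $C$ depending only on $X$,
\begin{multline*}
\var\pair{y,W_k(h)x}\le\sum_{i=1}^k\E\abs{\pair{y_{i-1},(U_i-F)x_i}}^2\\
+C\bigl(\norm y^{p'}-\norm{y_k}^{p'}\bigr)^{2/p'}\bigl(\norm x^2-\norm{F^kx}^2\bigr).
\end{multline*}
\end{lemma}

\begin{proof}
For $0\le a<b\le k$ denote
\begin{align*}
\Delta_{a,b}&:=U_{a+1}\ldots U_b-F^{b-a},&
v(a,b)&:=\E\abs{\pair{y_a,\Delta_{a,b}x_b}}^2,\\
\omega^*(a,b)&:=\norm{y_a}^{p'}-\norm{y_b}^{p'},&
\omega(a,b)&:=\norm{x_b}^2-\norm{x_a}^2.
\end{align*}
The functions $\omega$ and $\omega^*$ are non-negative and additive. For $a<b<c$,
\[
\pair{y_a,\Delta_{a,c}x_c}=\pair{y_a,\Delta_{a,b}x_b}+\pair{y_b,\Delta_{b,c}x_c}+\pair{\Delta_{a,b}^*y_a,\Delta_{b,c}x_c}.
\]
The operators $\Delta_{a,b}$ and $\Delta_{b,c}$ are independent and centred, so the three terms are orthogonal. By Lemma~\ref{l:dev} in $X^*$ and in $X$,
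\begin{equation}\label{eq:merge}
v(a,c)\le v(a,b)+v(b,c)+C\omega^*(a,b)^{2/p'}\omega(b,c).
\end{equation}

Take a partition of $[0,k]$ with $m$ interior integer points. By averaging, one of these points $b$, with neighbours $a<b<c$, satisfies both
\[
\omega^*(a,b)\le\frac2m\,\omega^*(0,k)\qquad\text{and}\qquad\omega(b,c)\le\frac2m\,\omega(0,k).
\]
Start from the finest partition and remove such points one at a time, using \eqref{eq:merge}. The lemma follows since $\sum_m m^{-1-2/p'}<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lln}(b)]
Denote $v_\tau(y,x):=\var\pair{y,V_\tau x}$. Its square root is a seminorm in each argument. For $x\in D(G)$, Lemma~\ref{l:dev} gives
\begin{equation}\label{eq:apriori}
v_\tau(y,x)\le C\tau\norm y^2\norm x\norm{Gx}.
\end{equation}

First we prove that
\begin{equation}\label{eq:small}
v_\tau(y,x)=o(\tau)\ \text{ as }\tau\to0\qquad(y\in X^*,\ x\in D(G)).
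\end{equation}
By \eqref{eq:apriori} and density we may assume that $y\in D(G^*)$ and $\norm y=1$. In this step the constants may depend on $x$ and $y$. Let $kh\to\tau$, and apply Lemma~\ref{l:merge} to $y$ and $x^h:=R_h(x-Gx)$. By Lemma~\ref{l:mean}(c) we have $x^h\to x$, and all the vectors $x_i=F^{k-i}x^h$ satisfy the hypothesis of Lemma~\ref{l:step} with the same $M$. In particular, $\norm{x^h}^2-\norm{F^kx^h}^2\le Ckh$.

If $ih\to s\le\tau$, then $y_i\to S(s)^*y$ weakly, and $\norm{S(s)^*y-y}\le C\tau$. The norm is weakly lower semicontinuous, so
\[
\liminf\norm{y_i}\ge1-C\tau\qquad\text{and}\qquad\liminf\norm{(y_i+y)/2}\ge1-C\tau.
\]
Since $\norm{y_i}\le1$, these bounds and \eqref{eq:conv} in $X^*$ give
\[
\limsup\bigl(1-\norm{y_k}^{p'}\bigr)\le C\tau,\qquad
\limsup\max_{i\le k}\norm{y_i-y}^{p'}\le C\tau.
\]
By Lemma~\ref{l:step}, the sum in Lemma~\ref{l:merge} is at most
\[
k\cdot o(h)+Ckh\max_{i\le k}\norm{y_i-y}^2.
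\]
In the limit we obtain $v_\tau(y,x)\le C\tau^{1+2/p'}$, which proves \eqref{eq:small}.

Now fix $t>0$, $y\in X^*$ and $x\in D(G)$. For $0\le s\le t$ put $g(s):=\E\abs{\pair{y,V_sS(t-s)x}}^2$. By Lemma~\ref{l:mean}(a),
\[
g(s+\tau)-g(s)=\E\,v_\tau\bigl(V_s^*y,\,S(t-s-\tau)x\bigr).
\]
So $g$ is Lipschitz by \eqref{eq:apriori}. As $\tau\to0$, the vector $S(t-s-\tau)x$ tends to $S(t-s)x$ in the graph norm of $G$. Hence \eqref{eq:apriori}, \eqref{eq:small} and dominated convergence show that the right derivative of $g$ vanishes everywhere. Thus $v_t(y,x)=g(t)-g(0)=0$. Since $D(G)$ is dense, $V_t$ is non-random.
\end{proof}

\section{Proof of Theorem~\ref{t:sharp}}\label{s:sharp}

The idea is to choose at random between a fast group of isometries $U(t)$, its inverse, and a fast relaxation to an almost invariant vector $u$. Between two relaxations, $u$ is multiplied by a matrix coefficient $\varphi(t)$ of the group. In a Hilbert space $\varphi$ is the Fourier transform of a probability measure concentrated mostly at zero. The variance of this measure is much larger than its squared mean, so $u$ decays before it can rotate. We cancel the variance by a small \emph{negative} mass at a high frequency. A small corrugation of the norm makes this compatible with contractivity.

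In this section all spaces are complex, and derivatives are real. For a squared norm $Q$ denote
\[
D_Q(x,y):=\tfrac12\bigl(Q(x+y)+Q(x-y)\bigr)-Q(x),\qquad L(s):=1+\log(1/s).
\]
For $c\ge1$ we call the norm \emph{$c$-good} if for all $x,y$ and all $0<s\le1$
\begin{equation}\label{eq:good}
\frac{Q(y)}{cL(s)}-csQ(x)\le D_Q(x,y)\le cL(s)Q(y)+csQ(x).
\end{equation}
These inequalities are linear in $Q$, so they pass to $\ell_2$-sums and to averages of squared norms.

A $c$-good norm is $p$-smooth and $q$-convex for all $1<p<2<q<\infty$. Indeed, let $\norm x\le1$ and let $t=\norm y$ be small. Take $s=t^2$ on the right of \eqref{eq:good} and $s=t^3$ on the left. We see that the modulus of smoothness is at most $Ct^2\log(1/t)$, and the modulus of convexity is at least $t^2/(C\log(1/t))$.

A finite-dimensional normed space is \emph{regular} if $Q$ is infinitely differentiable outside zero and has positive definite Hessian there. An operator $A$ on it is \emph{stable} if $\norm{e^{At}}\le e^{-\omega t}$ for some $\omega>0$ and all $t\ge0$. For any $Q$ of class $C^1$ this means that $dQ(x)[Ax]<0$ on the unit sphere. So stability survives small $C^1$ perturbations of $Q$.

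\begin{lemma}[on a profile]\label{l:profile}
For any $a,b,\eta>0$ there are $\rho>0$ and a smooth compactly supported function $\psi\colon\Cx\to\R$ such that $\psi(\bar\zeta)=\psi(\zeta)$, the function
\begin{equation}\label{eq:profile}
(s,\zeta)\mapsto as^2+b\abs\zeta^2+\psi(\zeta e^{-is})
\end{equation}
is convex on $\R\times\Cx$, and $\rho^2+\rho\psi'(\rho)/2<-a+\eta$. Here $\psi'$ is the derivative along the real axis.
\end{lemma}

\begin{proof}
Take $M>1$ with $M^{-2}+a/M<\eta$, and put
\[
\psi_0(\zeta):=a\sup_{t\in\R}\bigl(-t^2-2M\Re(\zeta e^{-it})\bigr).
\]
Then
\[
as^2+\psi_0(\zeta e^{-is})=a\sup_{\tau\in\R}\bigl(2s\tau-\tau^2-2M\Re(\zeta e^{-i\tau})\bigr)
\]
is convex. We have $\psi_0(\zeta)\le2aM\abs\zeta$. Since $2(1-\cos t)\le t^2$, we also have $\psi_0(\zeta)=-2aM\zeta$ on $[0,1/M]$.

Put $\psi_1:=\max(\psi_0+C-b\abs\zeta^2,0)$, with $C$ so large that $\psi_1>0$ on $[0,1/M]$. This function has compact support, and its slope is less than $-2aM$ on $(0,1/M)$. For $\psi_1$ the function \eqref{eq:profile} is the maximum of two convex functions.

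Let $\psi$ be the convolution of $\psi_1$ with a radial mollifier. This convolution commutes with rotations and changes $b\abs\zeta^2$ by a constant, so \eqref{eq:profile} stays convex. For a narrow mollifier, the mean value theorem gives $\rho\in[M^{-1}-M^{-2},M^{-1}]$ with $\psi'(\rho)\le-2aM$. This $\rho$ is as required.
\end{proof}

For a normed space $Y$ and $f=(f_0,f_1,f_2)\in Y^3$ denote $Q_\infty(f):=\sum_i\norm{f_i}^2$. For $u\in\R^3$ define $\iota_u\colon Y\to Y^3$ by $\iota_uy:=(u_0y,u_1y,u_2y)$. Scalar $3\times3$ matrices act on $Y^3$ in the usual way.

\begin{lemma}[on corrugation]\label{l:corr}
Let $Y$ be regular and let $0<\epsilon,\eta<1$. There are $\rho,C>0$ and, for all large integers $N$, squared norms $Q_N$ on $Y^3$ with the following properties.
\begin{enumerate}
\item[(a)] $Q_N\to Q_\infty$ in $C^1$ on bounded sets, and
\[
C^{-1}Q_N(g)\le D_{Q_N}(f,g)\le CQ_N(g)\qquad(f,g\in Y^3).
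\]
\item[(b)] The matrices $U(t):=\operatorname{diag}(1,e^{it},e^{iNt})$ are isometries.
\item[(c)] For $u=(1,\epsilon,\rho/N)$ there is a contractive projection $P$ onto $\iota_uY$, given by a scalar matrix. We have $PU(t)\iota_u=\varphi(t)\iota_u$, where for some $\mu>0$ and $C_N$, both depending on $N$,
\[
\abs{\varphi(t)-e^{i\mu t}}\le\eta\mu^2t^2+C_N\abs t^3\qquad(t\in\R).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be the squared norm of $Y$. Define $y^*\in Y^*$ by $dQ(y)=2\Re y^*$. Then $\pair{y^*,y}=\norm y^2$, $\norm{y^*}=\norm y$ and $(\lambda y)^*=\bar\lambda y^*$. Choose $b>0$ such that $\frac12d^2Q(y)[g]\ge2b\norm g^2$ for all $y\neq0$ and all $g$. Put $w:=\epsilon^2/(1+\epsilon^2)$. Apply Lemma~\ref{l:profile} with $a<w$ close to $w$ to obtain $\psi$ and $\rho$ such that
\begin{equation}\label{eq:rho}
\rho^2+\rho\psi'(\rho)/2<-w+\eta w^2.
\end{equation}
Near the cone $\mathcal M:=\{(y,\epsilon e^{it}y,0):y\ne0,\ t\in\R\}$ define
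\[
\pi_i(f):=\frac{\pair{f_0^*,f_i}}{Q(f_0)}\quad(i=1,2),\qquad\theta:=\arg\pi_1.
\]
These functions are smooth and invariant under multiplication of $f$ by non-zero complex numbers. At a point $f=(y,\lambda_1y,\lambda_2y)$ with $\norm y=1$,
\begin{equation}\label{eq:dpi}
d\pi_i[g]=\alpha_i-\lambda_i\alpha_0,\qquad\text{where}\quad\alpha_i:=\pair{y^*,g_i}.
\end{equation}
To see this, differentiate $\pi_i-\lambda_i=\pair{f_0^*,f_i-\lambda_if_0}/Q(f_0)$.

\smallskip
\emph{The norm.} We claim that for $f\in\mathcal M$ and $g\ne0$
\begin{multline}\label{eq:pos}
\tfrac12d^2Q(f_0)[g_0]+\tfrac12d^2Q(f_1)[g_1]+2b\norm{g_2}^2\\
>Q(f_0)\bigl(a\,d\theta[g]^2+b\abs{d\pi_2[g]}^2\bigr).
\end{multline}
By symmetry we may take $f=(y,\epsilon y,0)$ with $\norm y=1$. The two sides of $Q(y+g_0)\ge\abs{1+\alpha_0}^2$ agree to first order, so $\frac12d^2Q(y)[g_0]\ge\abs{\alpha_0}^2$. The Hessian at $\epsilon y$ is the same as at $y$. By \eqref{eq:dpi}, $d\theta[g]=\Im(\alpha_1-\epsilon\alpha_0)/\epsilon$. Hence the first two terms in \eqref{eq:pos} sum to at least
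\[
\abs{\alpha_0}^2+\abs{\alpha_1}^2\ge\frac{\abs{\alpha_1-\epsilon\alpha_0}^2}{1+\epsilon^2}\ge w\,d\theta[g]^2.
\]
Also $\abs{d\pi_2[g]}=\abs{\alpha_2}\le\norm{g_2}$. Since $a<w$ and $d^2Q$ is positive definite, the claim follows.

By compactness, \eqref{eq:pos} holds with a uniform margin in a conic neighbourhood of $\mathcal M$. Take a smooth function $\chi\colon Y^3\setminus\{0\}\to[0,1]$ supported in this neighbourhood and equal to $1$ near $\mathcal M$. We take it homogeneous of degree zero and invariant under separate rotations of $f_0,f_1,f_2$. Denote $\Psi(s,\zeta):=\psi(\zeta e^{-is})$, and put
\[
Q_N(f):=Q_\infty(f)+N^{-2}\chi(f)\,Q(f_0)\,\Psi\bigl(N\theta(f),N\pi_2(f)\bigr).
\]
This is well defined because $N$ is an integer. It satisfies $Q_N(\lambda f)=\abs\lambda^2Q_N(f)$ and is invariant under $U(t)$.

The function $\Psi$ and its first two derivatives are bounded. So on the unit sphere the added term is $O(1/N)$ in $C^1$, and its Hessian is
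\[
\chi\,Q(f_0)\,d^2\Psi\bigl[(d\theta,d\pi_2)\bigr]+O(1/N).
\]
By the convexity of \eqref{eq:profile}, $\frac12d^2\Psi\ge-a\,ds^2-b\abs{d\zeta}^2$. Together with \eqref{eq:pos}, this bounds the Hessian of $Q_N$ almost everywhere from above and below by positive constants independent of large $N$. The gradient of $Q_N$ is Lipschitz, so these bounds can be integrated. Thus $Q_N$ is a squared norm, and (a) and (b) hold.

\smallskip
\emph{The projection.} Let $f=\iota_uy$ with $\norm y=1$. For large $N$ we have $\chi=1$ near $f$. By symmetry, the derivative of $\psi$ at $\rho$ in the imaginary direction is zero. So \eqref{eq:dpi} gives
\[
\tfrac12dQ_N(f)[g]=\Re\pair{y^*,\,l_0g_0+l_1g_1+l_2g_2},
\]
where
\[
l_0=1+\frac{\psi(\rho)-\rho\psi'(\rho)/2}{N^2},\qquad l_1=\epsilon,\qquad l_2=\frac{\rho+\psi'(\rho)/2}N.
\]
These numbers do not depend on $y$. Put $Pg:=\iota_u\bigl(\sum l_ig_i\bigr)/\sum l_iu_i$. At every point of $\iota_uY$ the differential of the convex function $Q_N$ vanishes on $\ker P$. Hence $P$ is contractive.

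We have $\varphi(t)=m_0+m_1e^{it}+m_2e^{iNt}$ with $m_i=l_iu_i/\sum l_ju_j$. Put $\mu:=m_1+Nm_2$ and $\nu:=m_1+N^2m_2$. As $N\to\infty$, by \eqref{eq:rho},
\[
\mu\to w,\qquad\nu\to w+(1-w)\bigl(\rho^2+\rho\psi'(\rho)/2\bigr)<(1+\eta)w^2.
\]
Also $\nu\ge\mu^2$, because $\abs\varphi\le1$. So $0\le\nu-\mu^2\le\eta\mu^2$ for large $N$, and Taylor's formula gives (c).
\end{proof}

Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $\{-1,0,1\}$. Denote
\[
\beta_k(h):=\sqrt{3h/2}\,(\xi_1+\ldots+\xi_k).
\]
For three operators $A^{(-1)},A^{(0)},A^{(1)}$ denote their arithmetic mean by $\bar A$.

\begin{lemma}[on extension]\label{l:ext}
Let $Y$ be regular and $c$-good, and let $A^{(\xi)}$, $\xi\in\{-1,0,1\}$, be stable operators on $Y$. Let $c'>c$ and $0<\delta<1$. Then $Y^3$ has a regular $c'$-good norm within the factor $e^{\pm\delta}$ of $\sqrt{Q_\infty}$ with the following property. There are stable operators $H^{(\xi)}$ on $Y^3$, a Euclidean unit vector $u\in\R^3$ and $h=1/n<\delta$ such that, for $\iota=\iota_u$,
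\begin{enumerate}
\item[(a)] $\bigl\|e^{H^{(\xi)}t}\iota-\iota e^{A^{(\xi)}t}\bigr\|\le\delta$ for all $\xi$ and all $t\ge0$;
\item[(b)] $\bar H\iota=\iota\bar A$;
\item[(c)] $\E\bigl\|e^{H^{(\xi_1)}h}\ldots e^{H^{(\xi_k)}h}\iota-e^{i\beta_k(h)}\iota e^{\bar Akh}\bigr\|\le\delta$ whenever $kh\le1/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{l:corr}, choosing first $\epsilon$ and $\eta$ small, then $N$ large, then $h$ small. Normalize its vector $u$. We prove the assertions for $Q_N$ with $\delta/2$ on the right-hand sides, and smooth the norm at the end.

For large $N$ the norm is $c'$-good. Indeed, take $s_0$ with $L(s_0)\ge C$, where $C$ is from Lemma~\ref{l:corr}(a). That assertion gives \eqref{eq:good} for $s\le s_0$. For $s\ge s_0$ it suffices that $Q_\infty$ is $c$-good, $c'>c$, and $Q_N/Q_\infty\to1$ uniformly.

Let $A^{(\xi)}$ act on each coordinate of $Y^3$. These operators commute with scalar matrices. They are stable for $Q_\infty$, and so for $Q_N$ with large $N$. Put $\lambda:=\mu^{-1}\sqrt{3/(2h)}$ and
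\[
H^{(\pm1)}:=A^{(\pm1)}\pm i\lambda\operatorname{diag}(0,1,N),\qquad H^{(0)}:=A^{(0)}-h^{-2}(I-P).
\]
The added terms generate contraction semigroups, so the $H^{(\xi)}$ are stable for every $h$. Since $P\iota=\iota$, we have (b). Since $\norm{U(t)\iota-\iota}\le3\epsilon$ for all $t$ and large $N$, we have (a).

The composition in (c) equals $M_1\ldots M_k\,\iota\,e^{A^{(\xi_1)}h}\ldots e^{A^{(\xi_k)}h}$, where
\[
M_j=\begin{cases}U(\lambda h\xi_j),&\xi_j\neq0,\\ P+e^{-1/h}(I-P),&\xi_j=0.\end{cases}
\]
In the finite-dimensional space $Y$ the terms of \eqref{eq:tele} are $O(h)$ and uncorrelated, and $F=e^{\bar Ah}+O(h^2)$. So the product of the exponentials differs from $e^{\bar Akh}$ by $O(\sqrt h)$ in mean. Replacing $M_j$ by $P$ whenever $\xi_j=0$ causes an error $O(ke^{-1/h})$.

The zeros cut $\xi_1,\ldots,\xi_k$ into blocks, possibly empty, with sums $\sigma_0,\ldots,\sigma_m$, where $m\le k$. After the replacement,
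\[
M_1\ldots M_k\,\iota=\varphi(\lambda h\sigma_1)\ldots\varphi(\lambda h\sigma_m)\,U(\lambda h\sigma_0)\,\iota.
\]
Each $\abs{\sigma_j}$ is at most the length of the corresponding gap between zeros in the infinite sequence $(\xi_i)$, and these lengths have a fixed geometric distribution. We have $\abs\varphi\le1$ and $\mu\lambda h\sum_j\sigma_j=\beta_k(h)$. So by Lemma~\ref{l:corr}(c), the expected distance of the last expression from $e^{i\beta_k(h)}\iota$ is at most $C\eta kh+O(\sqrt h)$, with an absolute constant $C$. This gives (c).

Finally, replace $Q_N(f)$ by the average of $Q_N(gf)$ against a smooth probability density on complex linear maps $g$ near $I$. The new function is a squared norm, and it is smooth outside zero. It keeps a two-sided bound as in Lemma~\ref{l:corr}(a), so the space is regular. It is $c'$-good, and it is as close to $Q_N$ in $C^1$ as we wish. So the operators $H^{(\xi)}$, which are now fixed, stay stable, and (a) and (c) hold with $\delta$.
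\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Start with $Y_0=\Cx$ and $A_0^{(\xi)}=-1$. Apply Lemma~\ref{l:ext} repeatedly, with $c'=2-2^{-j}$ and $\delta=\delta_j$ at step $j$. We take $\delta_1:=\min(\varepsilon,1)/4$ and $\delta_{j+1}:=h_j^2$, where $h_j$ is the value of $h$ produced at step $j$. Then $\sum_j\delta_j\le\varepsilon$ and $\sum_{m>j}\delta_m\le2h_j^2$. We obtain spaces $Y_j=\Cx^{3^j}$ with norms $\norm\cdot_{(j)}$ and operators $A_j^{(\xi)}$.

The maps $\iota$ are Euclidean isometries. We use them to identify $Y_0\subset Y_1\subset\ldots$ with subspaces of $\ell_2$ that have dense union. Since $Q_\infty(\iota y)=\norm y^2$, the limit $\norm y:=\lim_m\norm y_{(m)}$ exists on this union. On $Y_j$, $j\ge1$, it is within the factor $\exp(\pm2h_j^2)$ of $\norm\cdot_{(j)}$. It is $2$-good and within the factor $e^{\pm\varepsilon}$ of the Euclidean norm. This proves (a).

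By Lemma~\ref{l:ext}(a), the limits $T^{(\xi)}(t)y:=\lim_m\exp(A_m^{(\xi)}t)y$ exist uniformly in $t\ge0$, and
\begin{equation}\label{eq:approx}
\bigl\|T^{(\xi)}(t)y-\exp(A_j^{(\xi)}t)y\bigr\|\le Ch_j^2\norm y\qquad(y\in Y_j).
\end{equation}
Letting $j\to\infty$, we see that the $T^{(\xi)}$ extend to strongly continuous contraction semigroups. By Lemma~\ref{l:ext}(b), the contraction semigroups $\exp(\bar A_jt)$ extend one another. They define $S_0$, and $S_0(t)=e^{-t}$ on $Y_0$.

Let $W_k(h)=T^{(\xi_1)}(h)\ldots T^{(\xi_k)}(h)$. Fix $T>0$, and let $y\in Y_{j-1}$ and $kh_j\le T$, with $j$ large. Replace the factors of $W_k(h_j)y$ one at a time, from right to left, using \eqref{eq:approx}. Then apply Lemma~\ref{l:ext}(c). We obtain
\[
\E\bigl\|W_k(h_j)y-e^{i\beta_k(h_j)}S_0(kh_j)y\bigr\|\le C(Th_j+\delta_j)\norm y.
\]
By the central limit theorem, $\beta_k(h_j)\to B_t$ in distribution when $kh_j\to t$. The union of the $Y_j$ is dense, so (b) follows.
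\end{proof}

\section{Proof of Theorem~\ref{t:all}}\label{s:all}

We attach a circle that records the lengths of the runs of the coin, and we use these lengths to select increments of $\Phi$.

A \emph{skew product} is a homeomorphism of $K\times\T$ of the form $(x,\theta)\mapsto(x\gamma(\theta),\theta\varrho)$, where $\gamma\colon\T\to\Gamma$ is continuous and $\varrho$ is a homeomorphism of $\T$. We call the elements $\gamma(\theta)$ its \emph{fibre maps}. We write a word in two letters as $\mathsf b^{s_0}\mathsf a^{r_1}\mathsf b^{s_1}\mathsf a^{r_2}\mathsf b^{s_2}\ldots$ with $s_0\ge0$ and the other exponents positive. We call $\mathsf a^{r_j}\mathsf b^{s_j}$ its $j$-th \emph{syllable}. For $O\subset\Gamma$, the set $O^m$ consists of products of $m$ elements of $O$.

\begin{lemma}[on coding]\label{l:code}
Let $a,b$ be flows on $K$, and let $O$ be a symmetric neighbourhood of $e$. Let $n,R\in\N$ be such that $a(t),b(t)\in O$ for $\abs t\le R/n$. For $1\le r,s\le R$ let $g_{r,s}\in\Gamma$ be joined to $e$ by a path in $O$. Then there are flows $\tilde a,\tilde b$ of skew products with the following properties.
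\begin{enumerate}
\item[(a)] The fibre maps of $\tilde a(t)$ lie in $O^3a(t)O^3$, and those of $\tilde b(t)$ equal $b(t)$.
\item[(b)] Run $\tilde a,\tilde b$ along a word with all exponents at most $R$, spending time $1/n$ on each letter. Put $\Pi_0:=e$ and $\Pi_j:=g_{r_1,s_1}\ldots g_{r_j,s_j}$. At any time when exactly $j$ syllables have been completed, each fibre map of the composition lies in
\[
O\,\Pi_i\,O^{21}\,\Pi_i^{-1}\,\Pi_j\,O^{11}\qquad\text{for some }0\le i\le j.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take two flows $\alpha,\beta$ of hyperbolic M\"obius maps of $\T$ with four distinct fixed points. After speeding them up, there are disjoint closed arcs $I_a^\pm,I_b^\pm$ such that for $t\ge1$
\[
(\T\setminus I_a^\mp)\,\alpha(\pm t)\subset I_a^\pm,\qquad(\T\setminus I_b^\mp)\,\beta(\pm t)\subset I_b^\pm.
\]
Put
\[
J^+_{r,s}:=I_b^+\alpha(r)\beta(s)\subset I_b^+,\qquad J^-_{r,s}:=I_a^-\beta(-s)\alpha(-r)\subset I_a^-.
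\]
These arcs are pairwise disjoint. Indeed, let $\theta\alpha(r)\beta(s)=\theta'\alpha(r')\beta(s')$ with $\theta,\theta'\in I_b^+$. If $s>s'$, then $\theta'\alpha(r')\in I_a^+\cap I_b^+$. If $s=s'$ and $r>r'$, then $\theta'\in I_a^+\cap I_b^+$. Both are impossible. The arcs $J^-_{r,s}$ are treated in the same way.

Denote $m_{r,s}:=a(r/n)b(s/n)$. For $r,s\le R$ put
\[
\psi:=m_{r,s}^{-1}g_{r,s}\text{ on }J^+_{r,s},\quad
\psi:=g_{r,s}m_{r,s}^{-1}\text{ on }J^-_{r,s},\quad
\psi:=e\text{ on }I_a^+\cup I_b^-.
\]
Each value is joined to $e$ by a path in $O^3$, so $\psi$ extends to a continuous map $\T\to O^3$. Define the flows
\begin{align*}
(x,\theta)\,\tilde a(t)&:=\bigl(x\,\psi(\theta)\,a(t)\,\psi(\theta\alpha(nt))^{-1},\ \theta\alpha(nt)\bigr),\\
(x,\theta)\,\tilde b(t)&:=\bigl(x\,b(t),\ \theta\beta(nt)\bigr).
\end{align*}
Then (a) holds.

Fix a starting point on $\T$. Let $\theta_{j-1}$, $\theta_j'$ and $\theta_j$ be its positions before the $j$-th syllable, after the part $\mathsf a^{r_j}$, and after the whole syllable. This syllable contributes the factor
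\[
C_j=\psi(\theta_{j-1})\,a(r_j/n)\,\psi(\theta_j')^{-1}\,b(s_j/n)\in O^8
\]
to the fibre map. An incomplete syllable also contributes an element of $O^8$, and the initial run contributes an element of $O$.

Let $i\ge0$ be the first index with $\theta_i\notin I_a^-$, or $i=\infty$ if there is none. For $1\le j<i$ we have $\theta_j\in I_a^-$. Then $\theta'_j\in I_b^-$ and $\theta_{j-1}\in J^-_{r_j,s_j}$, so $C_j=g_{r_j,s_j}$. For $j\ge i+2$ we have $\theta_{j-1}\in I_b^+$. Then $\theta'_j\in I_a^+$ and $\theta_j\in J^+_{r_j,s_j}$, so $C_j=\psi(\theta_{j-1})g_{r_j,s_j}\psi(\theta_j)^{-1}$.

The latter factors telescope, and only $C_i$ and $C_{i+1}$ are exceptional. Hence $C_1\ldots C_j$ equals $\Pi_j$ for $j<i$, and lies in $\Pi_iO^{21}\Pi_i^{-1}\Pi_jO^3$ for $j\ge i$. This gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:all}]
Run two flows $a,b$ along a word of fair coin tosses, spending time $1/n$ on each letter. Let $\nu_n(a,b)$ be the law of the resulting path in $C([0,\infty),\Gamma)$. It is continuous in $(a,b)$. We prove the following claim.

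\emph{For any $(a,b)$ and any Brownian motion $\Phi$ there are $(a_m,b_m)\to(a,b)$ and $n_m\to\infty$ such that $\nu_{n_m}(a_m,b_m)$ tends to the law of $\Phi$.}

The theorem follows from it. Indeed, fix a countable base of the space of laws, and take a basic open set $\mathcal O$ that contains the law of some Brownian motion. For each $n_0$, the pairs with $\nu_n(a,b)\in\mathcal O$ for some $n\ge n_0$ form an open dense set. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. For a pair in it, the law of every Brownian motion is a subsequential limit of $\nu_n(a,b)$.

To prove the claim, take symmetric open neighbourhoods $O_m$ shrinking to $e$, and fix $m$. Choose an integer $M\ge m$ such that, with probability greater than $1-1/m$, we have $\Phi_s^{-1}\Phi_t\in O_m$ for all $s,t\le2m$ with $\abs{s-t}\le1/M$. Consider the increments of $\Phi$ over consecutive intervals of length $1/M$. Replace an increment by $e$ if its path leaves $O_m$, and then approximate it by a finitely-valued function of itself with values in its range. We obtain i.i.d. elements $\eta_1,\eta_2,\ldots$ with finitely many values, each joined to $e$ in $O_m$. If the approximation is fine enough, then in the uniform metric
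\begin{equation}\label{eq:eta}
\max_{i\le2mM}\operatorname{dist}\bigl(\eta_1\ldots\eta_i,\Phi_{i/M}\bigr)<1/m
\end{equation}
with probability greater than $1-2/m$.

The pairs $(r_j,s_j)$ are i.i.d., with probabilities $2^{-r-s}$ and with $\E(r_j+s_j)=4$. For a large integer $l$, call a syllable \emph{marked} if $r_j+s_j=l$. This has probability $(l-1)2^{-l}$. In a marked syllable $r_j$ is uniform on $\{1,\ldots,l-1\}$. Put
\[
n:=\bigl\lfloor4M2^l/(l-1)\bigr\rfloor,\qquad R:=\lfloor\sqrt n\rfloor,\qquad g_{r,s}:=e\ \text{ for }r+s\ne l.
\]
Choose the elements $g_{r,l-r}$ among the values of $\eta_1$, with frequencies that tend to their probabilities as $l\to\infty$.

As $l\to\infty$, the number $\mathcal N(t)$ of marked syllables completed by time $t$ converges in law to a Poisson process of rate $M$. The labels $g_{r_j,s_j}$ of the first $2mM$ marked syllables can be coupled to agree with $\eta_1,\ldots,\eta_{2mM}$ with probability tending to $1$. The probability that a run longer than $R$ starts before time $m$ is at most $mn2^{-R}\to0$. Also $R/n\to0$, so Lemma~\ref{l:code} applies with $O=O_m$.

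Now choose $l$ large enough for each $m$, and let $m\to\infty$. Then $\mathcal N(t)/M\to t$ locally uniformly in probability. Let $j(t)$ be the number of syllables completed by time $t$. By \eqref{eq:eta}, the distance between $\Pi_{j(t)}$ and $\Phi_t$ tends to zero in the same sense.

On a bounded time interval, $\Phi$ stays in a fixed compact subset of $\Gamma$ with probability close to $1$. The map $(v,v',v'',g,g')\mapsto vgv'g^{-1}g'v''$ is continuous, and it equals $g'$ when $v=v'=v''=e$. So by Lemma~\ref{l:code}(b), the distance from $\Phi_t$ to the fibre maps of the random composition of $\tilde a,\tilde b$ tends to zero in probability, uniformly in $\theta$ and locally uniformly in $t$. By Lemma~\ref{l:code}(a), the fibre maps of $\tilde a(t)$ and $\tilde b(t)$ tend to $a(t)$ and $b(t)$ with the same uniformity.

Let $\kappa_m\colon K\times\T\to K$ be the homeomorphism that inserts $\theta$ as the $m$-th coordinate of $\T^\N$. Then $\kappa_m(x,\theta)\to x$ uniformly. So conjugating $\tilde a,\tilde b$ by $\kappa_m$ gives the required flows $a_m,b_m$ on $K$.
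\end{proof}

\section{Examples}\label{s:exam}

The first example is classical. It shows that Theorem~\ref{t:lln} does not extend to arbitrary distributions of $A$.

\begin{example}\label{ex:cauchy}
Let $X=\Cx$ and $A=i\xi$, where $\xi$ has the standard Cauchy distribution. Then $e^{A_1t/n}\ldots e^{A_nt/n}$ is distributed as $e^{i\xi t}$ for every $n$.
\end{example}

Theorems~\ref{t:sharp} and~\ref{t:all} use subsequences. The next example shows that a finite random generator can also have a random limit along the whole sequence.

\begin{example}\label{ex:full}
Let $K$ be the unit ball of the real space $L_\infty(0,\infty)$ with the weak$^*$ topology, and let $X$ be the complex space $C(K)$. For $z\in K$ and $\abs u\le1$, let $\tau^u_tz$ equal $u$ on $(0,t)$ and $z(\cdot-t)$ on $(t,\infty)$. Put
\[
\kappa(s):=\max(s^{-1/2}-1,0),\qquad\phi(z):=\int_0^\infty\kappa(s)z(s)\,ds.
\]
For $u,w\in\{-1,1\}$ the formula
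\[
\bigl(T^{u,w}(t)f\bigr)(z):=e^{iw(\phi(\tau_t^uz)-\phi(z))}f(\tau_t^uz)
\]
defines a strongly continuous contraction semigroup. Choose between these four semigroups with equal probabilities. We show that for some $\sigma>0$ and every $t>0$
\[
e^{A_1t/n}\ldots e^{A_nt/n}\xrightarrow[n\to\infty]{}e^{i\sigma B_t}S_0(t),\qquad S_0(t)f:=f\circ\tau^0_t,
\]
in distribution in SOT.

Let $h\to0$ and $kh\to t$. The chosen signs $u_j,w_j$ are independent. For $z_0:=z$ and $z_j:=\tau_h^{u_j}z_{j-1}$ we have
\[
(W_k(h)f)(z)=e^{i\Theta(z)}f(z_k),\qquad\Theta(z):=\sum_{j=1}^kw_j\bigl(\phi(z_j)-\phi(z_{j-1})\bigr).
\]
By the scalar LLN, $z_k\to\tau_t^0z$ in probability, uniformly in $z$. Next,
\[
\E\sup_z\abs{\Theta(z)-\Theta(0)}\le\int_0^\infty\Bigl(\sum_{j\ge1}\bigl(\kappa(s+jh)-\kappa(s+jh-h)\bigr)^2\Bigr)^{1/2}ds.
\]
The integrand is at most $\kappa(s)$ and tends to zero pointwise, so the integral tends to zero.

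It remains to find the limit of $\Theta(0)$. Put $a_m:=\int_{mh}^{(m+1)h}\kappa(s)\,ds$ for $m\ge0$, and $a_{-1}:=0$. Then
\[
\Theta(0)=\sum_{m\ge0}(a_m-a_{m-1})\sum_{m<j\le k}w_ju_{j-m}.
\]
Denote $b_0:=2$ and $b_m:=2(\sqrt{m+1}-2\sqrt m+\sqrt{m-1})$ for $m\ge1$. The numbers $(a_m-a_{m-1})/\sqrt h$ tend to $b_m$ and are bounded in absolute value by $\abs{b_m}$. The inner sums are orthogonal and have variance at most $k$. So the terms with $m>M$ contribute at most $kh\sum_{m>M}b_m^2$ to the variance. To the other terms we apply the central limit theorem for $M$-dependent sequences. Letting $M\to\infty$, we obtain $\Theta(0)\to\sigma B_t$ in distribution, where $\sigma^2=\sum_{m\ge0}b_m^2$.
\end{example}

\end{document}
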